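# Entropy and the Price of Myopia in Collaborative Adaptive Labeling

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive labeling systems often buy, at each step, the noisy *silver* label or expert *gold* label with the largest expected reduction in uncertainty per unit cost. This rule ignores what a label makes possible later, and it leaves open which uncertainty measure to use. We determine how much budget the rule can waste relative to the best adaptive policy. We consider pools of independent instances with known priors and known labeling channels, whose answers are independent given the true class.

Suppose some policy has expected cost $B$ and expected error rate $\delta$ on a $K$-class pool. We prove that the rule based on Shannon entropy reaches expected error rate $(1+\varepsilon)\delta$ at expected cost $O(\varepsilon^{-2}\log(1/\delta)\log(K/\delta))\,B$, for all noise levels and costs. Conversely, for arbitrarily small $\delta$, every fixed uncertainty measure overspends by a factor $\Omega(\log^2(1/\delta))$ on some binary pool, even when allowed twice the error. For fixed $K$, entropy therefore has the best possible worst-case growth rate. With binary symmetric silver labels, both bounds become $\log(1/\delta)$, whereas variance loses a factor $\Omega(1/\delta)$ and margin loses an unbounded factor.

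## 1. Introduction

### 1.1. Motivation and Our Contributions

A labeling pipeline with access to crowd workers, automated judges and experts must repeatedly decide which instance to work on and whom to ask. The *collaborative adaptive labeling* (CAL) framework (Anonymous) makes both decisions with one score: the expected one-step decrease of an uncertainty measure, divided by the cost of the label. Its authors note that this score omits the later effects of a silver label, such as triggering an escalation, and they leave a full analysis open. In their experiments, entropy, variance and margin perform similarly.

The same rule is widely used in Bayesian experimental design, where it goes back to Lindley (1956) and DeGroot (1962). It raises two basic questions. How much is lost by looking only one step ahead? Which uncertainty measure loses the least?

We answer both for the greedy, fully sequential version of CAL, with independent instances and a known labeling model. We call the worst-case factor by which the rule overspends, when allowed twice the error of its competitor, its *price of myopia*. Our contributions have three parts.

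First, we bound the price of entropy by $O(\log(1/\delta)\log(K/\delta))$, where $K$ is the number of classes and $\delta$ is the competitor's error rate. The channels must be conditionally independent given the class. They may otherwise be arbitrarily weak, asymmetric, unequal in cost, or available only once. To our knowledge, this is the first polylogarithmic guarantee for greedy information gain under general noise that involves no noise parameter.

Second, we show that no fixed uncertainty measure has price $o(\log^2(1/\delta))$. Even a measure tuned to $K$ and $\delta$ can improve on entropy by at most a factor $O((\log\log(K/\delta))^2)$, provided $\log K\le\delta^{-1/2}$. In the binary symmetric model for which CAL was introduced, the prices are as follows.

| Uncertainty measure | Price in the symmetric model |
|---|---|
| Margin | infinite |
| Variance | $\Omega(1/\delta)$ |
| Entropy | $\Theta(\log(1/\delta))$ |
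| Any fixed measure | not $o(\log(1/\delta))$ |

Third, Appendix A examines two other settings. When silver labels are correlated through a latent state with $K$ values and a known law, an explicit measure has price $O(\log K\log^2(1/\delta))$. For a single binary instance with repeatable channels, entropy is no longer optimal, and the best price is $\Theta(\sqrt{\log(1/\delta)})$.

### 1.2. Related Literature

**Greedy design with noisy tests.** Chen et al. (2015) analyze greedy information gain under conditional independence. Their budget factor grows as the inverse of a separability parameter of the tests. Building on Golovin et al. (2010), Chen et al. (2017) treat binary tests correlated through $K$ latent states. Their algorithm uses $O(kc^{-1}\log^2(kK/\delta)\log^2(K/\delta))$ tests. Here $c$ measures the quality of the noisiest test, and $k$ is the worst-case cost of a competitor whose error is polylogarithmically smaller than $\delta$. Gan et al. (2021) obtain the ratio $O(s^{-1}\log(K/\delta)\log K)$ for $s$-separated repeatable tests, under a per-hypothesis error constraint without slack. Our bounds concern average error, allow a slack $1+\varepsilon$, and contain no separation parameter. Other algorithms achieve $O(\log K)$ without noise (Gupta et al., 2017), or asymptotic optimality for fixed channels (Naghshvar & Javidi, 2013). Mussmann (2026) analyzes myopic design for linear regression.

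**Budget allocation in crowdsourcing.** Chen et al. (2013) observe that one-step error reduction can stall, which is also why margin fails here. Hu & Frazier (2016) use a Lagrangian relaxation to separate a pool into single instances, and we use a similar separation.

**Choice of uncertainty measure.** Entropy has axiomatic justifications (e.g., Jiao et al., 2015), whereas ours concerns labeling cost. For growing decision trees, Kearns & Mansour (1999) obtain better guarantees from $\sqrt{p(1-p)}$ than from entropy. Under a shared labeling budget, that measure has polynomial price.

**Proof techniques.** Running an adaptive policy against a fixed reference law is a standard lower-bound device (e.g., Foster et al., 2021). Our Lemma 4.1 combines it with a one-sided inequality in the spirit of Hellinger subadditivity (Jayram, 2009).

## 2. Problem Setup

A *pool* consists of $n$ independent instances. Instance $i$ has a gold label $Y_i\in\{0,\dots,K-1\}$ with a known prior, and finitely many *channels*. Channel $a$ has a cost $c_a>0$, a finite answer set, and a known answer law $P^a_y$ given $Y_i=y$. It may be usable a limited number of times, or be *repeatable* without limit. One use is a *query*, and answers to distinct queries are independent given $Y_i$. A gold channel reveals $Y_i$. Priors, channels and costs may differ between instances.

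The *symmetric model* is the basic model of CAL. It has $K=2$, a gold channel of cost $c_g$, and a repeatable silver channel of cost $c_s$ that flips $Y_i$ with probability $e_i<1/2$. The two costs are common to the pool.

A *policy* buys queries sequentially, possibly at random and using all earlier answers, and finally labels every instance. A pair $(B,M)$ of positive numbers is *achievable* if some policy has expected cost at most $B$ and makes at most $M$ mistakes in expectation.

For a posterior $p$, let $r(p)=1-\max_y p_y$ be the Bayes error and $H(p)$ the entropy. Logarithms are natural and $\delta\in(0,1/2]$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

## 3. Myopic Labeling

### 3.1. The One-Step-Ahead Rule

An *uncertainty measure* is a concave function $f$ of the posterior that is zero at point masses and positive elsewhere. If query $a$ changes the posterior from $p$ to $p'$, its *gain* is

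$$G_f(p,a)=f(p)-\mathbb E f(p'),$$

and its *score* is $G_f(p,a)/c_a$. The rule $\mathrm{CAL}_f$ repeatedly buys the available query with the highest score in the pool, breaking ties in a fixed order. When stopped, it gives each instance its most probable label. We write $\mathrm{CAL}_f(\lambda)$ for the rule stopped once no score is at least $\lambda$ (see Appendix B).

**Definition 3.1** (Price of myopia)**.** Let $\mathrm{cost}_f(2M)$ be the infimum expected cost of $\mathrm{CAL}_f$ over all, possibly randomized, stopping rules that give at most $2M$ expected mistakes. Define

$$\alpha_f(K,\delta)=\sup\ \mathrm{cost}_f(2M)/B,$$

where the supremum is over $K$-class pools and achievable pairs $(B,M)$ with $M\ge\delta n$. Define $\alpha^{\rm sym}_f(\delta)$ by restricting to the symmetric model.

Both quantities are nonincreasing in $\delta$. Since every stopping rule is allowed, a lower bound on the price reflects the order in which labels are bought.

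### 3.2. Motivation: Two Demands on an Uncertainty Measure

**Ranking gold labels.** A gold label removes $r(p)$ expected mistakes but is credited with gain $f(p)$. To compare instances correctly, $f/r$ should be nearly constant.

**Crediting silver labels.** A silver label that cannot change the current prediction leaves the expected Bayes error unchanged, although it may expose a mistake after further queries. It receives credit only if $f/r$ varies.

These demands conflict. For binary entropy, $f/r$ grows by about $\log2$ each time $r$ halves, so the necessary variation is spread evenly over confidence levels. The next section shows that this compromise is optimal in order.

## 4. Theoretical Investigation

All proofs are in Appendix C.

### 4.1. Guarantees for Entropy

We first show that if no single query is informative for its cost, then no adaptive sequence of queries reduces the error cheaply.

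**Lemma 4.1** (One-step scores bound multi-step progress)**.** *Suppose an instance has posterior $p$, and $G_H(p,a)\le\rho c_a$ for every available query. Then every policy for this instance with expected cost $C$ and error probability $q$ satisfies*

$$r(p)\le(1+\gamma)\Big(q+\frac{2\rho C}{\gamma}\Big)\qquad\text{for all }\gamma\in(0,1/8].\tag{1}$$

The hypothesis concerns only the current posterior. Scores at later posteriors may be much larger.

**Theorem 4.2** (Entropy is competitive)**.** *Let $(B,M)$ be achievable with $M\ge\delta n$, and let $\varepsilon\in(0,1]$. For $\lambda=\varepsilon^2M/(64B)$, the rule $\mathrm{CAL}_H(\lambda)$ makes at most $(1+\varepsilon)M$ expected mistakes and has expected cost at most*

$$1152\,\varepsilon^{-2}\,\log(eK/\delta)\,\log(2+1/\delta)\,B.$$

**Theorem 4.3** (Symmetric silver labels)**.** *Suppose in addition that $K=2$ and that every channel is gold or a repeatable symmetric flip with error rate below $1/2$. Then the expected cost is $O(\varepsilon^{-2}\log(1/\delta))\,B$.*

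The order of purchases does not depend on $B$, $M$ or $\varepsilon$. One run is therefore competitive with the whole optimal cost–error curve, and these parameters only determine where to stop.

### 4.2. Limits of Every Uncertainty Measure

**Theorem 4.4** (Optimality of entropy)**.** *There is an absolute constant $c>0$ such that, for every $K\ge2$ and every uncertainty measure $f$,*

$$\limsup_{\delta\to0}\frac{\alpha_f(K,\delta)}{\log^2(1/\delta)}\ge c.$$

*Moreover, let $\delta\le2^{-6}$ and $\log K\le\delta^{-1/2}$, and put $X=\log(1/\delta)\log(K/\delta)$. Then*

$$\alpha_H(K,\delta)\asymp X,\qquad\text{and}\qquad\alpha_f(K,\delta)\ge\frac{cX}{\log^2X}\ \text{ for every }f.$$

Theorem 4.2 is thus tight in both $K$ and $\delta$ in this range. The hard pools use instance-dependent costs and asymmetric channels, some of which can be used only once. The next result needs none of these features. In it, $p$ denotes the probability of label $1$.

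**Theorem 4.5** (The symmetric model)**.** *There is an absolute constant $c>0$ such that every uncertainty measure satisfies*

$$\limsup_{\delta\to0}\frac{\alpha^{\rm sym}_f(\delta)}{\log(1/\delta)}\ge c.$$

*For $\delta\le1/16$, the price $\alpha^{\rm sym}_f(\delta)$ is $\Theta(\log(1/\delta))$ for entropy, $\Omega(\delta^{-1/2})$ for $\sqrt{p(1-p)}$, $\Omega(1/\delta)$ for the variance $p(1-p)$, and infinite for the margin $\min(p,1-p)$.*

**Scope.** These are worst-case results for expected budgets, so they are compatible with margin doing well on particular datasets. They do not cover batched stages, retraining across instances, or post-hoc inference. The lower bounds concern rules of the form $\mathrm{CAL}_f$, and not all efficient algorithms. For measures tuned to $\delta$, the gap of $\log^2X$ remains open.

## Impact Statement

This work is theoretical and reports no experiments. Its guarantees assume correct priors and channel models, which should be checked before the results are used to reduce expert review.

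## References

Anonymous. Collaborative adaptive labeling with imperfect labelers and selective expert escalation. Manuscript under review at ICML.

Chen, X., Lin, Q., and Zhou, D. Optimistic knowledge gradient policy for optimal budget allocation in crowdsourcing. In *ICML*, 2013.

Chen, Y., Hassani, S. H., Karbasi, A., and Krause, A. Sequential information maximization: When is greedy near-optimal? In *COLT*, 2015.

Chen, Y., Hassani, S. H., and Krause, A. Near-optimal Bayesian active learning with correlated and noisy tests. In *AISTATS*, 2017.

DeGroot, M. H. Uncertainty, information, and sequential experiments. *Annals of Mathematical Statistics*, 33(2):404–419, 1962.

Foster, D. J., Kakade, S. M., Qian, J., and Rakhlin, A. The statistical complexity of interactive decision making. *arXiv:2112.13487*, 2021.

Gan, K., Jia, S., and Li, A. Greedy approximation algorithms for active sequential hypothesis testing. In *NeurIPS*, 2021.

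Golovin, D., Krause, A., and Ray, D. Near-optimal Bayesian active learning with noisy observations. In *NeurIPS*, 2010.

Gupta, A., Nagarajan, V., and Ravi, R. Approximation algorithms for optimal decision trees and adaptive TSP problems. *Mathematics of Operations Research*, 42(3), 2017.

Hu, W. and Frazier, P. I. Bayes-optimal effort allocation in crowdsourcing: Bounds and index policies. In *AISTATS*, 2016.

Jayram, T. S. Hellinger strikes back: A note on the multi-party information complexity of AND. In *APPROX-RANDOM*, 2009.

Jiao, J., Courtade, T. A., Venkat, K., and Weissman, T. Justification of logarithmic loss via the benefit of side information. *IEEE Transactions on Information Theory*, 61(10), 2015.

Kearns, M. and Mansour, Y. On the boosting ability of top-down decision tree learning algorithms. *Journal of Computer and System Sciences*, 58(1), 1999.

Lindley, D. V. On a measure of the information provided by an experiment. *Annals of Mathematical Statistics*, 27(4), 1956.

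Mussmann, S. The approximation ratio for the risk of myopic Bayesian active learning for linear regression. *arXiv:2607.06642*, 2026.

Naghshvar, M. and Javidi, T. Active sequential hypothesis testing. *Annals of Statistics*, 41(6), 2013.

## A. Extensions

### A.1. Correlated Silver Labeling Extension

Unknown difficulty or a shared bias makes silver labels dependent given $Y$. To cover this, give each instance a latent state $\theta$ with $K\ge2$ values and a known prior. Let $Y=y(\theta)$, and let answers be independent given $\theta$, with known laws. Now $p$ is the posterior of $\theta$, and $r(p)=\min_d\sum_{y(\theta)\ne d}p_\theta$.

The function $\varphi(v,h)=v\log(1+h/v)$, with $\varphi(0,h)=0$, is jointly concave and nondecreasing in both arguments. Define

$$f_{\rm lat}(p)=12\min_d\sum_{y(\theta)\ne d}p_\theta\log\frac{eK}{p_\theta}+12\,\varphi\big(r(p)\log K,\ H(p)\big).$$

This function is concave and vanishes exactly when the label is determined.

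**Theorem A.1.** *In this model, let $B,M,\delta,\varepsilon,\lambda$ be as in Theorem 4.2. Then $\mathrm{CAL}_{f_{\rm lat}}(\lambda)$ makes at most $(1+\varepsilon)M$ expected mistakes at expected cost $O(\varepsilon^{-2}\log K\log^2(1/\delta))\,B$.*

No fixed measure improves the order in $\delta$. This follows by applying Theorem 4.4 to two states with different labels.

### A.2. Single-Instance Extension

Define $\alpha_f^{\rm one}(\delta)$ by restricting Definition 3.1 to $n=1$, $K=2$ and repeatable channels. Scores no longer have to be comparable across instances. Let

$$f_*(p)=\sum_{j\ge2}e^{-j}\Big(p_0^{1-1/j}p_1^{1/j}+p_1^{1-1/j}p_0^{1/j}\Big).$$

**Theorem A.2.** *For $\delta\le1/16$, every uncertainty measure has $\alpha_f^{\rm one}(\delta)\gtrsim\sqrt{\log(1/\delta)}$, and $f_*$ has $\alpha_{f_*}^{\rm one}(\delta)\lesssim\sqrt{\log(1/\delta)}$. Entropy has $\alpha_H^{\rm one}(\delta)\gtrsim\log(1/\delta)$.*

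## B. Myopic Labeling Pseudocode

**Algorithm 1** $\mathrm{CAL}_f(\lambda)$

1. Set each posterior $p_i$ to its prior.
2. Find the instance $i$ and available query $a$ maximizing $G_f(p_i,a)/c_a$.
3. If such a query exists and its score is at least $\lambda$, buy it, update $p_i$ by Bayes' rule, and return to step 2.
4. Output the most probable label of each instance.

## C. Proofs

### C.1. Proof of Lemma 4.1

**Step 1: A one-sided inequality.** Let $\kappa(v)=v\log v-v+1$ and $\psi(v)=\kappa(\min(v,1))$. The function $\psi$ is convex and nonincreasing, and $0\le\psi\le\kappa$. For $v\ge0$ and a random variable $R\ge0$ of mean one,

$$\mathbb E\psi(vR)\le\psi(v)+\mathbb E[R\log R].\tag{2}$$

For $v\le1$, this follows from $\mathbb E\kappa(vR)=\kappa(v)+v\,\mathbb E[R\log R]$. For $v>1$, it follows from $\psi(vR)\le\psi(R)\le\kappa(R)$. Minimizing over $v\ge0$ also gives

$$\psi(v)+\gamma v\ge1-e^{-\gamma}\ge\frac{\gamma}{1+\gamma}.\tag{3}$$

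**Step 2: A reference law.** Assume $C<\infty$, and discard classes with $p_y=0$. Let $Q^a=\sum_yp_yP^a_y$. Under the law $Q$, the policy receives independent answers with laws $Q^a$. Let $\ell_{y,t}$ be the likelihood ratio of class $y$ against $Q$ after $t$ answers, and put

$$\bar\ell_t=\sum_yp_y\ell_{y,t},\qquad W_t=\sum_yp_y\psi(\ell_{y,t}).$$

Then $\bar\ell_t$ is the density of the true transcript law with respect to $Q$.

Let $\tau$ be the first time at which the policy halts or $\bar\ell_t<1/2$. Every query up to $\tau$ is chosen at a history of density at least $1/2$. The $Q$-expected cost up to $\tau$ is therefore at most $2C$, and $\tau$ is $Q$-almost surely finite.

By (2), query $a$ increases $W_t$ in $Q$-expectation by at most

$$\sum_yp_y\mathrm{KL}(P_y^a\|Q^a)=G_H(p,a)\le\rho c_a.$$

Since $W_0=0$, Fatou's lemma gives $\mathbb E_QW_\tau\le2\rho C$.

**Step 3: The terminal bound.** If $\bar\ell_\tau\ge1/2$, the policy halts at $\tau$ with some output $\hat y$. In this case set $E=\sum_{y\ne\hat y}p_y\ell_{y,\tau}$, and otherwise set $E=0$. Changing measure gives $\mathbb E_QE\le q$. In both cases,

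$$W_\tau+\gamma E\ge\frac{\gamma}{1+\gamma}\,r(p).\tag{4}$$

In the first case, sum (3) over $y\ne\hat y$ with weights $p_y$. In the second, Jensen's inequality gives $W_\tau\ge\psi(1/2)>1/8$. Taking $Q$-expectations in (4) proves (1). □

### C.2. Proof of Theorem 4.2

We treat any concave $f\ge0$ that satisfies Lemma 4.1 with $G_f$ in place of $G_H$, and for which

$$f(p)\le\Lambda\,(r(p)+\delta).\tag{5}$$

Entropy satisfies (5) with $\Lambda=\log(eK/\delta)$, since Fano's inequality gives $H\le r\log(eK/r)\le\Lambda r+\delta$. Put $\gamma=\varepsilon/8$ and $\beta=M/B$, so that $\lambda=\gamma^2\beta$.

**Step 1: Reduce to one instance.** Draw all answers in advance, and run both $\mathrm{CAL}_f(\lambda)$ and a policy $\sigma$ achieving $(B,M)$ on them. The queries that CAL buys for instance $i$ depend only on that instance's answers. Their expected cost is at most the initial value of $f$ divided by $\lambda$, so their number $T$ is almost surely finite.

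Let $\mathcal F_t$ be CAL's history on this instance. Write $p_t$ for the posterior, $r_t=r(p_t)$, and $\rho_t$ for the highest score, taken to be zero if no query remains. Define the martingales

$$q_t=\mathbb P(\sigma\text{ mislabels }i\mid\mathcal F_t),\qquad C_t=\mathbb E[\text{cost of }\sigma\text{ on }i\mid\mathcal F_t],\qquad V_t=\delta+q_t+\beta C_t.$$

Summed over instances, $V_0$ is at most $3M$.

Given $\mathcal F_t$, we may view $\sigma$ as a randomized policy on the remaining queries of instance $i$. It reads the answers in $\mathcal F_t$ for free and treats the other instances as independent randomness. Hence (1) holds with $(r_t,q_t,C_t,\rho_t)$.

**Step 2: Count mistakes.** At time $T$ we have $\rho_T<\lambda$. Apply (1), take expectations and sum over instances. The expected number of mistakes is at most

$$(1+\gamma)(M+2\lambda B/\gamma)=(1+\gamma)(1+2\gamma)M\le(1+\varepsilon)M.$$

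**Step 3: Bound the cost of one query.** For $t<T$ we have $\rho_t\ge\lambda$. Inequality (1) with parameter $1/8$ gives $r_t\le(9/8+18\rho_t/\beta)V_t$. Therefore

$$\frac{V_t+r_t}{V_t}\le\frac{17}8+18\gamma^2\frac{\rho_t}{\lambda}\le\frac{3\rho_t}{\lambda}.$$

If the chosen query has gain $G_t$, its cost satisfies

$$c_t=\frac{G_t}{\rho_t}\le\frac3\lambda\cdot\frac{V_t}{V_t+r_t}\,G_t.\tag{6}$$

**Step 4: Sum the costs.** Let $\Phi_t=\varphi(\Lambda V_t,f(p_t))$, where $\varphi(v,h)=v\log(1+h/v)$. This function is jointly concave, $V_t$ is a martingale, and $f(p_t)$ has drift $-G_t$. The tangent-plane inequality and (5) give

$$\Phi_t-\mathbb E[\Phi_{t+1}\mid\mathcal F_t]\ge\frac{\Lambda V_t}{\Lambda V_t+f(p_t)}\,G_t\ge\frac{V_t}{2(V_t+r_t)}\,G_t.$$

By (6) and $\Phi_t\ge0$, the expected cost on the instance is at most $6\Phi_0/\lambda$. Also $\Phi_0\le\Lambda V_0\log(2+1/\delta)$, by (5) and $V_0\ge\delta$. Summing over instances bounds the total by

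$$\frac{18\Lambda M}{\lambda}\log(2+1/\delta)=1152\,\varepsilon^{-2}\Lambda\log(2+1/\delta)\,B.\qquad\square$$

### C.3. Proof of Theorem 4.3

We need a standard type of testing bound. For binary labels, put $h_s^y(a)=1-\sum_zP^a_y(z)^{1-s}P^a_{1-y}(z)^s$.

**Lemma C.1.** *Fix $y\in\{0,1\}$ and $s\in(0,1/2]$, and suppose $h_s^y(a)\le\Gamma c_a$ for all $a$. Suppose a policy has error probabilities $\epsilon_0,\epsilon_1$ given $Y=0,1$, with $\epsilon_0+\epsilon_1\le1/2$. Then its expected cost $B_y$ given $Y=y$ satisfies*

$$\Gamma B_y\gtrsim\min\{1,\ s\log(1/\epsilon_{1-y})\}.$$

*Proof.* Cut the policy off before its cost exceeds $8B_y$. Condition on its random seed and induct on the remaining budget. The two transcript laws then satisfy $\sum P_y^{1-s}P_{1-y}^s\ge1-8\Gamma B_y$.

Let $u$ and $w$ be the probabilities, under $y$ and $1-y$, that the policy finishes in time and outputs $y$. Then $u\ge7/8-\epsilon_y$ and $w\le\epsilon_{1-y}$, so $u-w\ge3/8$. Apply Hölder's inequality on this event and the AM–GM inequality on its complement. With $z=\log(u/w)$, this gives

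$$8\Gamma B_y\ge(1-s)u+sw-u^{1-s}w^s=us\int_0^z(e^{-sx}-e^{-x})\,dx.$$

Here $z\ge\max\{\log(8/5),\log(1/\epsilon_{1-y})-1\}$. With $z'=\min(z,1/s)$, the integrand is at least a positive absolute constant on $[z'/2,z']$. The claim follows. □

Now fix an instance and keep the notation of C.2. Let $\Gamma=\max_a(1-2e_a)^2/c_a$, where $e_a$ is the error rate of channel $a$ and gold has $e_a=0$. Put $\xi=\max(\lambda/\Gamma,\delta)$.

**Step 1: The competitor's loss.** We have $h^y_{1/2}(a)\le(1-2e_a)^2$. If $q_0\le r_0/2$, then $\epsilon_0+\epsilon_1\le1/2$, and Lemma C.1 for the more probable label gives $C_0\gtrsim1/\Gamma$. Otherwise $q_0>r_0/2$. Since $\lambda\le\beta$, in either case

$$\min(r_0,\xi)+\delta\lesssim V_0.\tag{7}$$

**Step 2: Cost at high confidence.** Let $\tau$ be the first time at which $r_t\le\xi$ or CAL stops on this instance. Every purchase has $\lambda c_t\le G_t$. If there is any purchase from $\tau$ on, then $r_\tau\le\min(r_0,\xi)$, and the conditional expectation of the remaining gains is at most $H(p_\tau)$. By (5) and (7), the expected cost from $\tau$ on is $O(\Lambda V_0/\lambda)$.

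**Step 3: Cost before $\tau$.** Assume $r_0>\xi$. Pinsker's inequality gives $G_H(p,a)\ge r(p)(1-2e_a)^2$, so $\rho_t\ge r_t\Gamma$. Hence $\lambda c_t\le\xi G_t/r_t$.

Let $s_a=\log((1-e_a)/e_a)$ and $L=\log(1/\delta)$. Mutual information is at most the average divergence from any fixed answer law. Choosing the law under the more probable label gives $G_t/r_t\le(1-2e_a)s_a$. Before $\tau$, we also have $G_t/r_t\le H(p_t)/r_t\le\Lambda$.

Consider the posterior log-odds of the true label, which lie in $(-L,L)$ before $\tau$. Query $a$ changes them by $\pm s_a$, with conditional mean $(1-2e_a)s_a$. A query with $s_a\ge2L$ ends this phase, so there is at most one. The other queries keep the log-odds in $[-3L,3L]$. By optional stopping, their conditional means sum to at most $4L$ in expectation. Thus

$$\mathbb E\sum_{t<\tau}G_t/r_t\le4L+\Lambda\le5\Lambda.$$

By (7), this phase also costs $O(\Lambda V_0/\lambda)$. Summing over instances proves the theorem. □

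### C.4. Proof of Theorem 4.4

We first show that a small price forces $f/r$ to vary slowly. We then exploit this slow variation.

**Lemma C.2.** *If $r(p),r(p')\ge6\delta$, then*

$$\frac{f(p)}{r(p)}\le36\,\alpha_f(K,\delta)\,\frac{f(p')}{r(p')}.$$

*Proof.* Use only gold channels. Take $n_1$ instances with prior $p$ and cost $f(p)/2$, and $n_2$ with prior $p'$ and cost $f(p')$. Choose them so that $n_1r(p)\in[1,2]$ and $n_2r(p')\in[8,9]$. Labeling only the second group achieves $B=9f(p')/r(p')$ and $M=2\ge\delta(n_1+n_2)$.

CAL labels the whole first group before touching the second. If it stops without touching the second group, at least $8$ expected mistakes remain. To make at most $4$, it must reach that group with probability at least $1/2$. Its expected cost is then at least $f(p)/(4r(p))$. □

**A family of posteriors.** Let $J\ge0$ be an integer with $4^J<K$. Name $4^J$ nonzero classes by the binary strings of length $2J$. For a string $v$ with $|v|\le J$, let $\nu_v$ be uniform on the classes whose names begin with $v$. With $\mathbf 1_0$ the point mass at class $0$, define

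$$p_{v,w}=\frac{\mathbf 1_0+w\nu_v}{1+w},\qquad F_v(w)=(1+w)f(p_{v,w}),\qquad U_{v,k}=2^kF_v(2^{-k}).$$

The function $F_v$ is concave with $F_v(0)=0$, so $U_{v,k}$ is nondecreasing in $k$. We call $w=2^{-k}$ *level* $k$. At a level $k\ge0$ we have $r=w/(1+w)$ and $U_{v,k}=f/r$.

We use three kinds of channel. Their gains at level $k$ follow from Bayes' rule.

| Channel | Answer if $Y=0$ | Answer if $Y\ne0$ | Gain divided by $r$ |
|---|---|---|---|
| Confirm | "0" or blank, equally likely | blank | $D_{v,k}:=U_{v,k}-U_{v,k-1}$ |
| Split | a fair bit | the bit of $Y$ following $v$ | $S_{v,k}:=U_{v,k}-\frac12(U_{v0,k}+U_{v1,k})$ |
| Flag$(s)$ | blank | blank with probability $s$, otherwise $Y$ | $(F_v(w)-F_v(sw))/w$ |

Flag$(0)$ is a gold channel. By concavity, the slope of $F_v$ on $[sw,w]$ lies between its slopes on $[w,2w]$ and $[0,w]$. That is,

$$U_{v,k}-2D_{v,k}\le\frac{F_v(w)-F_v(sw)}{(1-s)w}\le U_{v,k}.\tag{8}$$

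**Lemma C.3.** *Let $N\ge1$ be an integer, $J\le2^N$ and $A\ge1$. Suppose the numbers $\log U_{v,k}$, for $|v|\le J$ and $N\le k\le2N$, lie in an interval of length $A$. Then*

$$\alpha_f(K,2^{-2N-4})\ge\frac{N\max(N,J)}{2^{14}A^2}.$$

*Proof.* Put $\eta=4A/N$ and $\zeta=4A/\max(N,J)$.

**Step 1: Find an undervalued channel.** For each $v$ we have $D_{v,k}/U_{v,k}\le\log(U_{v,k}/U_{v,k-1})$. The average of $D_{v,k}/U_{v,k}$ over $N<k\le2N$ is therefore at most $A/N$. If $J\le N$, take $v$ empty and call Confirm the *probe*.

If $J>N$, concavity of the logarithm gives

$$S_{v,k}/U_{v,k}\le\log U_{v,k}-\tfrac12(\log U_{v0,k}+\log U_{v1,k}).$$

Sum this along a uniformly random path of length $J$ from the empty string. The right side telescopes in expectation to at most $A$. Hence, for some $v$ with $|v|<J$, the average of $S_{v,k}/U_{v,k}$ over $N<k\le2N$ is at most $A/J$. Fix this $v$ and call Split the probe.

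Call level $k$ *good* if $D_{v,k}\le\eta U_{v,k}$ and the probe has gain at most $\zeta rU_{v,k}$. By Markov's inequality, at least half of the levels in $(N,2N]$ are good.

**Step 2: Build one instance.** Let $m=\lceil1/(6\eta)\rceil\le\lceil N/2\rceil$, and choose good levels $k_1<\dots<k_m$ in $(N,2N]$. The prior is at level $k_1$. The probe is repeatable and costs $1$. For $t=1,\dots,m$, add a single-use channel Flag$(s_t)$ of cost $(1-s_t)b_t$, where

$$s_t=2^{k_t-k_{t+1}}\ \ (t<m),\qquad s_m=0,\qquad b_t=\frac{(1-3\eta)^{m-t}}{2\zeta}.$$

Since $3\eta(m-1)<1/2$ and $s_t\le1/2$, every flag costs at least $1/(8\zeta)$.

**Step 3: CAL buys the flags in order.** After blank answers to flags $1,\dots,t-1$, the posterior is at level $k_t$. Divide all scores by $rU_{v,k_t}$. The probe scores at most $\zeta$, and flag $m$ scores exactly $2\zeta$. If $t<m$, then by (8) flag $t$ scores at least $(1-2\eta)/b_t>1/b_{t+1}$, while each later flag scores at most $1/b_{t+1}$. Thus CAL chooses flag $t$.

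Put $M=2^{-2N-4}$. Stopping on this all-blank path before flag $t$ incurs error probability at least $\mathbb P(Y=0)2^{-k_t}\ge8M$. A stopping rule with error at most $2M$ must therefore follow the path to its end with probability at least $1/2$ over its randomization. All flags are blank when $Y=0$, which has probability at least $1/2$. The expected cost is at least

$$\frac14\cdot\frac m{8\zeta}\ge\frac1{192\,\eta\zeta}.$$

**Step 4: A cheap competitor.** Buy the probe up to $N+1$ times. Output $0$ as soon as Confirm answers "0" or two Split answers differ. If this never happens, buy flag $m$. This policy makes no mistakes.

Given $Y=0$, it uses at most $3$ probes on average and needs the flag with probability at most $2^{-N}$. Also $\mathbb P(Y\ne0)\le2^{-N}$ and $\zeta\ge2^{-N}$. Its expected cost is at most

$$3+2^{-N}(N+1)+2^{1-N}/(2\zeta)\le5.$$

The price is therefore at least $1/(960\eta\zeta)$, which proves the lemma. □

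**Fixed measures.** Take $J=0$ and drop the index $v$. We may assume $\alpha_f(K,\delta)\le\log^2(1/\delta)$ for all small $\delta$, since otherwise the limit superior is at least $1$. Lemma C.2 with $\delta=2^{-k-4}$ then gives $U_k=O(k^2)\,U_0$ for large $k$. It follows that $U_{2N}\le8U_N$ for infinitely many $N$. For these $N$, Lemma C.3 with $A=3$ gives $\alpha_f(K,2^{-2N-4})\gtrsim N^2$.

**Uniform bounds.** Let $N$ be the largest integer with $2^{-2N-4}\ge\delta$, and let $J=\min\{\lfloor\log_4(K-1)\rfloor,2^N\}$. The assumptions on $K$ and $\delta$ give $N\ge1$ and $N\max(N,J)\gtrsim X$.

If $\alpha_f(K,\delta)\le X$, Lemma C.2 allows $A=\log(36X)$ in Lemma C.3. Hence $\alpha_f(K,\delta)\gtrsim X/\log^2X$ in all cases. For entropy,

$$U_{v,k}=(2J-|v|+k)\log2+\frac{(1+w)\log(1+w)}{w},\qquad w=2^{-k}.\tag{9}$$

The last term increases with $w$ and lies in $[1,2\log2]$. The values of $U_{v,k}$ in Lemma C.3 thus differ by a factor of at most $2$. Taking $A=1$ gives $\alpha_H(K,\delta)\gtrsim X$, and Theorem 4.2 gives the matching upper bound. □

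### C.5. Proof of Theorem 4.5

Use the notation of C.4 with $J=0$. Write $rg_k$ for the gain at level $k$ of a silver label with error rate $1/3$. For $k\ge1$,

$$g_k=U_k-\tfrac23U_{k-1}-\tfrac13U_{k+1}\le\tfrac23D_k.$$

Let $a_k=\alpha^{\rm sym}_f(2^{-k-3})$.

**Step 1: Escalating too early.** Take one instance at level $k\ge0$, with error rate $1/3$, $c_s=1$ and any $c_g<U_k/g_k$. CAL begins with gold. To reach error $r/2$, it must buy that label with probability at least $1/2$.

A competitor buys silver labels until the zeros lead by $3$ or the ones lead by $k+3$, and outputs the leader. By the gambler's ruin bound, its error is at most $r/8+(1-r)2^{-k-3}=r/4$. By Wald's identity, its expected cost is at most $9+3(k+3)r\le15$. Since $r/4\ge2^{-k-3}$,

$$a_k\ge U_k/(30g_k).\tag{10}$$

In particular, $a_k=\infty$ if $g_k=0$.

**Step 2: Working on the wrong instances.** Let $k\ge1$ and $g_k>0$. Take $2^k+1$ instances at level $k$ with error rate $1/3$. Their Bayes errors sum to $1$. Set $c_g=1$ and $c_s=rg_k/U_0$. Concavity gives $f\le2f(1/2)=U_0$, so $c_s\le1$.

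Add eight instances with prior $1/2$. Choose their silver error rate so close to $1/2$ that their best score is the gold score $U_0/2$. Buying their gold labels achieves $(B,M)=(8,1)$, and $M\ge2^{-k-3}n$.

An untouched instance of the first group has score at least $U_0$. CAL therefore spends at least $(2^k+1)c_s=g_k/U_0$ before touching the second group. That group carries four expected mistakes, so CAL must reach it with probability at least $1/2$. Hence

$$a_k\ge g_k/(16U_0).\tag{11}$$

**Step 3: Combine the bounds.** We may assume that every $a_k$ is finite. Inequalities (10) and (11) give $U_N\le480a_N^2U_0$ and $D_k/U_k\ge1/(20a_k)$. Therefore

$$\sum_{k=1}^N\frac1{20a_k}\le\log\frac{U_N}{U_0}\le\log(480a_N^2).$$

If $a_k\le k/50$ for all large $k$, the left side is at least $2.5\log N-O(1)$ and the right side is at most $2\log N+O(1)$. This contradiction proves the general claim.

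The named measures follow by substitution and monotonicity in $\delta$:

- For entropy, (9) gives $U_k\ge k\log2$ and $D_k\le\log2$. Apply (10) and Theorem 4.3.
- For $\sqrt{p(1-p)}$, we have $g_k=(1-2\sqrt2/3)2^{k/2}$ and $U_0=1$. Apply (11).
- For variance, $U_k\ge1/2$ and $D_k\le2^{-k}$. Apply (10).
- For margin, $g_1=0$. Apply (10). □

### C.6. Proof of Theorem A.1

We check the two hypotheses of C.2. First,

$$f_{\rm lat}\le12r\log(eK^2/r)+12r\log K\log(2/r).$$

Thus (5) holds with $\Lambda=O(\log K\log(1/\delta))$.

It remains to prove (1), for which we may assume $r>0$. Let $d$ attain the minimum in the definition of $f_{\rm lat}(p)$. Keeping $d$ fixed after a query bounds the new minimum from above. For the second term, $\varphi$ is concave and increasing, $r$ does not increase in expectation, and $\partial_h\varphi(r\log K,H)\ge r/2$. Hence

$$G_{f_{\rm lat}}(p,a)\ge\sum_\theta\omega_\theta\,\mathrm{KL}(P_\theta^a\|Q^a),\qquad\omega_\theta=p_\theta\big(12\cdot\mathbf 1\{y(\theta)\ne d\}+6r\big).$$

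Repeat C.1 with $W_t=\sum_\theta\omega_\theta\psi(\ell_{\theta,t})$, and with $E$ summed over the states with $y(\theta)\ne\hat y$. Only (4) needs a new argument.

- If $\bar\ell_\tau<1/2$, then $W_\tau\ge6r\psi(1/2)\ge\gamma r$.
- If the policy halts with $\hat y=d$, or halts and $r\ge1/6$, then $\omega_\theta\ge p_\theta$ whenever $y(\theta)\ne\hat y$. Inequality (3) applies as before.
- Suppose $\hat y\ne d$ and $r<1/6$. The Bayes label gives the minimized sum a value of at most $\frac16\log(6eK^2)$. A label of probability below $1/2$ gives at least $\frac12\log(2eK)$, which is larger. So $d$ has probability at least $1/2$. Summing (3) over the states with $y(\theta)=d$, with weights $6rp_\theta\le p_\theta$, gives $W_\tau+\gamma E\ge3r\gamma/(1+\gamma)$.

This proves (4), and C.2 gives the theorem. □

### C.7. Proof of Theorem A.2

**Lower bounds.** The construction for (10) uses one instance, which proves the claim for entropy. For general $f$, suppose $a=\alpha_f^{\rm one}(2^{-N-3})$ is finite. Apply that construction with either label as the likelier one. At all odds $2^k$ with $|k|\le N$, a silver label of error rate $1/3$ then has gain at least $f/(30a)$.

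Take prior $1/2$, $c_s=1$, $c_g=31a$ and $M=2^{-N-3}$. CAL's first $N$ queries are silver, and its Bayes error remains at least $4M$ through them. It must therefore spend at least $N/2$ in expectation, while one gold label costs $31a$. Thus $a^2\ge N/62$.

**Upper bound.** Let $(B,M)$ be achievable with $M\ge\delta$. Assume that label $0$ is initially the likelier one, and that $r_0>2M$, since otherwise no query is needed. Stop CAL once $r\le M$. Put

$$L=\log(1/M),\qquad\Delta=\log(r_0/M),\qquad s=\frac1{\lceil2\sqrt L\rceil+2},\qquad\Gamma_y=\max_a\frac{h^y_s(a)}{c_a}.$$

The competitor has $\epsilon_0+\epsilon_1\le e^{-\Delta}<1/2$ and $\epsilon_0\le2M$. Its conditional costs satisfy $B_0\le2B$ and $B_1\le B/r_0$. Lemma C.1 gives

$$1/\Gamma_0\lesssim(1+\sqrt L/\Delta)B,\qquad1/\Gamma_1\lesssim B/r_0.\tag{12}$$

Suppose $r>M$ and label $y$ is currently the likelier one, with log-odds $x<L$. The terms $e^{-j}p_y^{1-1/j}p_{1-y}^{1/j}=p_ye^{-j-x/j}$ make up at least half of $f_*$. The term with $j=\lceil\sqrt L\rceil$ is at least $p_ye^{-2\sqrt L-1}$, which exceeds the sum of those with $j>1/s$. So the terms with $j\le1/s$ make up at least a quarter of $f_*$.

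In expectation, query $a$ multiplies term $j$ by $1-h^y_{1/j}(a)$. Since $h_u^y(a)$ is nonnegative and concave in $u\in(0,1)$, we have $h^y_{1/j}(a)\ge h^y_s(a)/2$ for $2\le j\le1/s$. The chosen query therefore satisfies

$$c_t\le\frac8{\Gamma_y}\cdot\frac{G_t}{f_*(p_t)}.$$

Let $f_M$ be the value of $f_*$ at Bayes error $M$. Before stopping we have $f_*(p_t)\ge f_M$, so $\log(1+f_*(p_t)/f_M)$ falls in expectation by at least $G_t/(2f_*(p_t))$. Starting from any posterior $p$,

$$\mathbb E\sum_t\frac{G_t}{f_*(p_t)}\le2\log\Big(1+\frac{f_*(p)}{f_M}\Big).$$

This is $O(\sqrt L)$, because $f_*\le1$ and $f_M\ge\frac12e^{-2\sqrt L-1}$. At the prior it is also $O(\Delta)$, because concavity gives $f_*/f_M\le r_0/M$ there.

By Doob's inequality, label $1$ ever becomes the likelier one with probability at most $2r_0$. Using (12), the expected cost is at most a constant times

$$\frac{\min(\Delta,\sqrt L)}{\Gamma_0}+\frac{r_0\sqrt L}{\Gamma_1}\lesssim\sqrt L\,B\le\sqrt{\log(1/\delta)}\,B.\qquad\square$$
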